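\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\hh}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\dF}{\mathsf d_{\F}}
\newcommand{\dH}{\mathsf d_H}
\newcommand{\enc}{\mathsf E}
\newcommand{\err}{\mathsf e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf Recovering Generative Models from Unknown Symmetric Noise at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
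\maketitle

\begin{abstract}
\noindent A pushforward model lives on a low-dimensional manifold, whereas observed data are noisy. The available guarantee for GANs with a learned latent distribution pays for the noise with a term that does not decrease with the sample size. We show that the noise can be removed when nothing is known about it except that it is symmetric. It may have any size, any dependence between coordinates, and no moments. For almost every analytic generator in sufficiently high ambient dimension, and every latent distribution with density bounded below, one adversarial estimator recovers the range of the generator in Hausdorff distance at rate $n^{-1/4+o(1)}$. The exponent is optimal even if the noise is a known Gaussian and the latent distribution is known. The same estimator recovers the clean distribution at a polynomial rate in Sinkhorn divergence.
\end{abstract}

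\section{Introduction}

Luise, Pontil and Ciliberto \cite{LPC} study GANs in which the generator $T$ and the latent distribution $\eta$ are learned together. If the data follow a model $T^*_\#\eta^*$ exactly, they obtain the rate $n^{-1/2}$ in Sinkhorn divergence. If an unknown noise of level $\delta$ is added, their bound acquires a term proportional to $\delta$, which they liken to an irreducible error. A low-dimensional model cannot in general reproduce the noisy law. The question left open is whether the clean model can still be learned, and how fast.

The literature on manifold estimation suggests a pessimistic answer. Under known Gaussian noise of fixed variance, the minimax rate for smooth manifolds is logarithmic \cite{GPVW}. The algorithm of \cite{FILN} handles large Gaussian noise with a sample size exponential in the inverse accuracy. Other guarantees, for deep generative models \cite{CKKL} and for manifold fitting \cite{LY}, give consistency only if the noise level tends to zero. Unknown noise can be removed when it splits into two independent blocks of coordinates \cite{GLL,CGL}, again at logarithmic rates. Nearly parametric rates hold for algebraic sets of fixed degree under Gaussian noise with known covariance \cite{GMSS}, where the set is described by finitely many parameters. None of these works gives a polynomial rate at a fixed noise level for an infinite-dimensional family of manifolds.

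We obtain such a rate with the generator, the latent distribution and the noise all unknown and nonparametric. Our estimator builds on an idea of Delaigle and Hall \cite{DH}: symmetric noise leaves the phase of the characteristic function unchanged, so one can look for the distribution of least variance with the observed phase. They work on the real line and assume that this principle singles out the signal. We prove that it does so for almost every analytic generative model, and that it attains the optimal exponent.

\paragraph{Contributions.} The results of this work are: $i)$ the rate $n^{-1/4+o(1)}$ for the range of almost every analytic generator under every symmetric noise law; $ii)$ a matching lower bound with known Gaussian noise, so that ignorance of the noise costs nothing in the exponent; $iii)$ a Sinkhorn guarantee for the clean distribution with no residual noise term.

Section~\ref{sec:back} introduces the model, and Section~\ref{sec:hard} explains what must be assumed. Section~\ref{sec:main} presents the estimator and the main results. Section~\ref{sec:conc} discusses their limits. Complete proofs are in the supplementary material.

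\section{Background}\label{sec:back}

\paragraph{Adversarial divergences.} As in \cite{LPC}, a class $\F$ of functions on $\R^d\times\R^d$ defines
\[
\dF(\mu,\rho)=\sup_{F\in\F}\iint F(y,x)\,d\mu(y)\,d\rho(x).
\]
Integral probability metrics correspond to $F(y,x)=f(y)-f(x)$. We will need a class that is not of this form.

\paragraph{Noisy pushforward measures.} The latent space is the torus $\Z=(\R/2\pi\mathbb Z)^k$, with uniform probability $dz$. Equivalently, generators are periodic maps on $\R^k$. We observe $n$ independent points, with empirical measure $\rho_n$, from
\[
\rho=\Phi*\mu^*,\qquad \mu^*=T^*_\#\eta^*.
\]
The noise law $\Phi$ is \emph{symmetric} if it is invariant under $x\mapsto-x$. We write $M^*=T^*(\Z)$, $\dH$ for the Hausdorff distance, and $\varphi_\nu$ for the characteristic function of $\nu$.

\paragraph{Analytic generators.} Fix $R>0$. For $m\in\mathbb Z^k$ put $e_m(z)=e^{-R|m|_1+im\cdot z}$, and let
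\[
A_k=\Big\{g=\sum_m c_me_m:\ \|g\|=\sum_m|c_m|<\infty\Big\}.
\]
This is a Banach algebra of functions that extend holomorphically to the strip $\Omega=\{|\mathrm{Im}\,z_i|\le R\text{ for all }i\}$, continuously up to its boundary. A \emph{generator} is a map $T:\Z\to\R^d$ with coordinates in $A_k$, and $\|T\|=\max_i\|T_i\|$.

\paragraph{Almost every generator.} Fix any trigonometric polynomial $T^0:\Z\to\R^d$ and any $\lambda>0$. The words \emph{almost every} refer to the law of
\begin{equation}\label{eq:gauss}
T(z)=T^0(z)+\lambda\sum_{m\in\mathbb Z^k}\frac{e^{-R|m|_1}}{(1+|m|_1)^{k+3}}\big(\cos(m\cdot z)+\sin(m\cdot z)\big)\,\xi_m,
\end{equation}
with $\xi_m$ independent $\mathcal N(0,I_d)$ vectors. This law charges every nonempty open set of generators. Almost surely, the derivatives of $T$ up to order two lie in $A_k$. Throughout we assume
\[
d\ge80k^3 .
\]

\section{The Complexity of Removing the Noise}\label{sec:hard}

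Some restriction is needed on the noise, and some generators have to be excluded.

\begin{example}[Exchanging signal and noise]
If $\mu_1,\mu_2$ are two pushforward measures, then $\mu_1*\mu_2$ can be read with either factor as the signal. So no estimator works for all noise laws. If $\mu_1,\mu_2$ are symmetric measures on two different ellipses, the ambiguity persists among symmetric noise laws.
\end{example}

Removing such degenerate models is not enough. Difficult generators occur in every open set, even when the noise is known.

\begin{proposition}\label{prop:worst}
Let $\eta^*$ be uniform and $\Phi=\mathcal N(0,\delta^2I)$ with $\delta>0$. For every nonempty open set $\mathcal U$ of generators there is $C$ such that, for large $n$,
\[
\inf_{\hat M}\ \sup_{T^*\in\mathcal U}\ \E\,\dH(\hat M,M^*)\ \ge\ \exp\Big(-\frac{C\log n}{\log\log n}\Big).
\]
\end{proposition}

The right side decays more slowly than any power of $n$. This is why our polynomial rate is stated for almost every generator, with a constant depending on the generator.

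\section{Learning the Clean Model}\label{sec:main}

We learn the generator and the latent distribution jointly, and we never model the noise.

\paragraph{Choosing $\dF$: odd discriminators.} Let $\F$ consist of the functions $F(y,x)=f(x-y)-f(y-x)$, with $f$ in the unit ball of the reproducing kernel Hilbert space of $e^{-|x-x'|^2/2}$. The discriminator thus tests whether the difference between a real and a generated point is symmetric. With $\gamma=\mathcal N(0,I_d)$,
\begin{equation}\label{eq:dF}
\dF(\mu,\rho)=\big\|\varphi_\rho\overline{\varphi_\mu}-\overline{\varphi_\rho}\varphi_\mu\big\|_{L^2(\gamma)}.
\end{equation}
If $\Phi$ is symmetric, then $\varphi_\Phi$ is real and $\dF(\mu^*,\rho)=0$.

\paragraph{Choosing $\hh$: densities bounded below.} For $\tau\ge1$, let $\hh=\hh_\tau$ be the set of probability measures $\eta\ge dz/\tau$ on $\Z$. No regularity is required. For large $\tau$, this class contains all Gaussian mixtures of a given bandwidth, wrapped on the torus. These are the latent distributions used by the algorithm of \cite{LPC}.

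\paragraph{Choosing $\T$: analytic embeddings.} Let $\T=\T_\tau$ be the set of generators with $\|T\|\le\tau$ and $|T(z)-T(z')|\ge\dist(z,z')/\tau$ on $\Z$. Almost every generator belongs to $\T_\tau$ for some $\tau$ (Lemma~\ref{lem:gp}).

\medskip
Our estimator $(\hat T,\hat\eta)$ is any measurable solution, up to an error $1/n$ in the objective, of
\begin{equation}\label{eq:est}
\min_{T\in\T,\ \eta\in\hh}\ \int|T(z)|^2\,d\eta(z)\qquad\text{subject to}\qquad\dF(T_\#\eta,\rho_n)\le\frac{\log n}{\sqrt n}.
\end{equation}
It is an arbitrary element of $\T\times\hh$ if the constraint cannot be met.

\begin{theorem}\label{thm:main}
Almost every generator $T^*$ has the following property. Let $\tau$ be such that $T^*\in\T_\tau$, let $\eta^*\in\hh_\tau$, and let $\Phi$ be any symmetric probability measure on $\R^d$. Then for every $\theta>0$ there is $C$ such that, for all $n$,
\[
\E\,\dH\big(\hat T(\Z),M^*\big)\le C\,n^{-1/4+\theta}.
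\]
The constant depends on $\Phi$ only through a number $r>0$ such that $\varphi_\Phi\ge1/2$ on $[-r,r]^d$.
\end{theorem}

We note that: $i)$ one null set of generators serves for all latent distributions and all noise laws; $ii)$ the exponent depends on none of $k$, $d$, $R$ or the noise level; $iii)$ the bound is uniform over any tight family of symmetric laws, such as the symmetric members of the sub-Gaussian class in \cite{LPC}. Gaussian noise with unknown covariance, uniform noise and Cauchy noise are all handled by the same estimator.

The exponent cannot be improved, even if one asks only for a single point near $M^*$.

\begin{theorem}\label{thm:lower}
Let $\eta^*$ be uniform and $\Phi=\mathcal N(0,\delta^2I)$ with $\delta>0$, both known. For any estimators $\hat y_n\in\R^d$ and any $\theta>0$, almost every $T^*$ satisfies
\[
\PP\big(\dist(\hat y_n,M^*)\le n^{-1/4-\theta}\big)\longrightarrow0\qquad\text{along }n=2,4,8,\dots
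\]
\end{theorem}

\begin{proof}[Sketch of the proof of Theorem~\ref{thm:main}]
Let $Y\sim\mu^*$ and $Y'\sim\hat\mu=\hat T_\#\hat\eta$ be independent. The constraint in \eqref{eq:est} forces the odd moments of $Y'-Y$, up to degree $O((\log n)^{9/10})$, to be at most $n^{-1/2+o(1)}$. The noise plays no further role.

This degree is lower than the frequency, of order $\log n$, up to which the generator must be resolved. We bridge the gap by showing that, for almost every generator, polynomials of this degree in $T^*(z)-T^*(z')$ reproduce all such frequencies away from the diagonal $z=z'$. They do so with accuracy $1/n$ and coefficients of size $n^{o(1)}$. Using them as discriminators gives the following.

\begin{lemma}[Informal]
Suppose $\hat\mu$ is supported within distance $\omega$ of $M^*$, and let $\Sigma=\int yy^\top d(\hat\mu-\mu^*)$. For all polynomials $P$ of the above degree and size,
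\[
\int P\,d(\hat\mu-\mu^*)=\frac12\int\tr(\Sigma\nabla^2P)\,d\mu^*+n^{o(1)}\,O\big(n^{-1/2}+\omega^3\big).
\]
\end{lemma}

In words, the only ambiguity left is an infinitesimal blur with covariance $\Sigma$. Positivity of $\hat\mu$ makes $\Sigma$ nearly positive semidefinite, while the objective in \eqref{eq:est} makes its trace nearly nonpositive. Hence $\Sigma$ is negligible, and $\omega^2\le n^{o(1)}(n^{-1/2}+\omega^3)$. The same argument works at every scale, and a geometric identifiability result gives $\omega\to0$. This lets us absorb the cubic term.
\end{proof}

Our construction of polynomials is in the spirit of the determinant method \cite{BP} and of the smoothed analysis of tensor decompositions \cite{BCMV}. Detecting a support through vanishing polynomials is the principle behind \cite{GMSS}. Cancelling an unknown filter by cross-convolution is classical in signal processing \cite{XLTK}.

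\paragraph{Approximation error for noisy models.} We return to the loss of \cite{LPC}. Let $\mathrm{OT}_\varepsilon(\mu,\nu)$ be the minimum of $\int|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu)$ over couplings $\pi$, and let $\mathsf S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\frac12\mathrm{OT}_\varepsilon(\mu,\mu)-\frac12\mathrm{OT}_\varepsilon(\nu,\nu)$.

\begin{corollary}\label{cor:sink}
In the setting of Theorem~\ref{thm:main}, for every $\varepsilon>0$ there are $c,C>0$ such that
\[
\E\,\mathsf S_\varepsilon(\hat T_\#\hat\eta,\ T^*_\#\eta^*)\le Cn^{-c}.
\]
\end{corollary}

\section{Conclusions}\label{sec:conc}

For a typical analytic generator, symmetric noise does not produce an irreducible error. The manifold can be recovered without knowing the noise, with the best exponent that known Gaussian noise allows.

The result has limits. It is asymptotic, its constants may be very large, and the condition $d\ge80k^3$ is not optimized. Problem \eqref{eq:est} is nonconvex, and we give no algorithmic guarantee. Networks of a fixed architecture form a null set for \eqref{eq:gauss}, so they are not covered as true generators. Finally, \cite{LPC} allow asymmetric noise. We do not know whether a polynomial rate holds for unknown noise that is small and sub-Gaussian but asymmetric.

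\appendix
\section*{\LARGE Supplementary Material}
\begin{itemize}
\item Appendix~\ref{app:tech} establishes the properties that hold for almost every generator.
\item Appendix~\ref{app:stab} derives from them a deterministic stability theorem.
\item Appendix~\ref{app:rates} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:sink}.
\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower} and Proposition~\ref{prop:worst}.
\end{itemize}

\section{Technical results}\label{app:tech}

\paragraph{Notation.} The algebra $A_{2k}$ consists of functions of $(z,z')\in\Z^2$. We write $\zeta_i=e^{iz_i}$, $\zeta_i'=e^{iz_i'}$, $v_i$ for the unit frequency vectors, and
\[
[g](z,z')=g(z)-g(z').
\]
The norm $\|\cdot\|_\infty$ is taken on the real torus. Let $\Lambda_J=\{m:|m|_\infty\le J\}$, and let $g_{\le J}$ be the part of $g$ with frequencies in $\Lambda_J$. Then
\begin{equation}\label{eq:trunc}
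\|g-g_{\le J}\|_\infty\le e^{-RJ}\|g\|,\qquad\|g\|_\infty\le|\Lambda_J|^{1/2}\|g\|_{L^2}+e^{-RJ}\|g\|.
\end{equation}
The characters of $A_k$ are the evaluations at points of $\Omega$. By Gelfand's theorem, elements with no common zero in $\Omega$ therefore generate the unit ideal.

The integer $J$ is a large parameter. We use three abbreviations:
\begin{itemize}
\item $X\lesssim Y$, or $X=\tilde O(Y)$, means $|X|\le\exp(CJ^{9/10}\log J)\,Y$.
\item A complex polynomial on $\R^d$ is \emph{tame} if its degree is at most $CJ^{9/10}$ and its coefficients are $\tilde O(1)$.
\item A function is \emph{negligible} if it is bounded by $e^{-cJ}$ on the real torus. We write $f\approx g$ if $f-g$ is negligible.
\end{itemize}
The constants $C,c>0$ never depend on $J$, and those in a conclusion may depend on those in the hypotheses. Derivatives and products of boundedly many tame polynomials are tame. If $P$ is tame and $T$ is a fixed generator, then $\|P\circ T\|\lesssim1$.

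\begin{lemma}[General position]\label{lem:gp}
Almost every $T$ is injective on $\Z$, and for any $k+3$ distinct points $z\in\Omega$ the spaces $\mathfrak t_z=DT(z)\C^k$ have dimension $k$ and are in direct sum.
\end{lemma}
\begin{proof}
This is Bulinskaya's covering argument. For distinct $z_l\in\Omega$ and $h_l\in\C^k$ not all zero, the functional $\ell(g)=\sum_lDg(z_l)h_l$ is nonzero on trigonometric polynomials. So $\ell(T_1),\dots,\ell(T_d)$ are independent nonconstant complex-valued Gaussian variables, and $\PP(|\ell(T)|\le r)\le Cr^d$, locally uniformly in the parameters $(z_l,h_l)_l$.

These parameters range over a set of real dimension $4k(k+3)<d$, and $\ell(T)$ is almost surely locally Lipschitz in them. Fix a compact parameter set and a bound on the Lipschitz constant. A union bound over an $r$-net, with $r\to0$, shows that almost surely $\ell(T)$ has no zero there. Injectivity follows in the same way from $\ell(g)=g(z)-g(z')$.
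\end{proof}

\begin{lemma}[Small values]\label{lem:cw}
Let $F$ be a complex polynomial of degree at most $p$ in $N$ independent standard Gaussian variables. Suppose $F(\xi^\circ)=1$ at some complex point, and $p,N,|\xi^\circ|_\infty\le J^C$. Then $\PP(|F|<J^{-C'p})\le J^{-2}$ for large $J$, with $C'$ depending only on $C$.
\end{lemma}
\begin{proof}
Expand $F$ in Hermite polynomials and use $|\mathrm{He}_j(x)|\le(|x|+j)^j$. By Cauchy--Schwarz, $1\le\|F\|_{L^2}(N+1)^{p/2}(|\xi^\circ|_\infty+p)^p$. The Carbery--Wright inequality \cite[Thm.~8]{CW} states that $\PP(|G|\le t^p\|G\|_{L^2})\le C_0pt$ for every nonzero real polynomial $G$ of degree at most $p$, with $C_0$ absolute. Apply it with $t=(C_0pJ^2)^{-1}$ to whichever of $\mathrm{Re}\,F$, $\mathrm{Im}\,F$ has the larger norm.
\end{proof}

From now on we set
\[
b=\lceil\sqrt J\,\rceil,\qquad D=8k^2b,\qquad w(z,z')=\sin^2\frac{z_1-z_1'}2,\qquad W=w^D.
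\]
A weight such as $W$ is needed because $[T]$ maps the whole diagonal to one point.

\begin{proposition}[Polynomial encoders]\label{prop:enc}
For almost every $T$ and all large $J$, there are linear maps $\enc_2$ on $A_{2k}$ and $\enc_1$ on $A_k$ such that, uniformly over $\|g\|\le1$, the polynomials $\enc_2g$ and $\enc_1g$ are tame and
\[
(\enc_2g)\circ[T]\approx Wg,\qquad(\enc_1g)\circ T\approx g.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: one complex example.} Let $\mathcal G=\{e_{\pm v_i},e_{\pm bv_i}:i\le k\}$. For $m,m'\in\Lambda_J$, the function $e_m(z)e_{m'}(z')$ is a product of at most $4kb$ factors $g(z)$ or $g(z')$ with $g\in\mathcal G$. Let $T^\circ$ have the coordinates $\zeta_i,\ \zeta_i^2,\ g,\ \zeta_ig$, for $i\le k$ and $g\in\mathcal G$, padded with zeros to $10k^2$ coordinates. With $u_i=[\zeta_i]$,
\[
u_i^2g(z)=u_i[\zeta_ig]-\tfrac12([\zeta_i^2]-u_i^2)[g],\qquad
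u_i^2g(z')=u_i[\zeta_ig]-\tfrac12([\zeta_i^2]+u_i^2)[g].
\]
If $\beta\in\mathbb N^k$ and $|\beta|_1=D$, then some $\beta_i\ge8kb$. Hence $u^\beta e_m(z)e_{m'}(z')=Q\circ[T^\circ]$ for a polynomial $Q$ whose monomials have degree between $D$ and $2D$, and whose coefficients have $\ell^1$ norm at most $2^D$.

\emph{Step 2: a polynomial family of matrices.} For a tuple $c=(c_\beta)_{|\beta|_1=D}$ of elements of $A_{2k}$, let $\Psi c=\sum_\beta u^\beta c_\beta$. Let $H$ be the space of tuples with frequencies in $\Lambda_J$, with the Euclidean norm of their coefficients in the basis $(e_m)$. Then $\dim H\le CJ^{5k/2}$. Step 1 gives a linear map $c\mapsto Q_c$ on $H$ with $Q_c\circ[T^\circ]=\Psi c$.

Let $U$ be any map with $10k^2$ complex coordinates and frequencies in $\Lambda_J$. Telescoping gives $[e_m]=\sum_iu_ih_{i,m}$ with $\|h_{i,m}\|\le e^R|m|_1$. In each monomial of $Q_c\circ[U]$, expand the first $D$ factors in this way. This produces a tuple $h(c,U)$ with $\Psi h(c,U)=Q_c\circ[U]$. It is linear in $c$, and polynomial of degree at most $2D$ in $U$. Define $L(U):H\to H$ by
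\[
L(U)c=\big(c+h(c,U)-h(c,T^\circ)\big)_{\le J}.
\]
Then $L(T^\circ)=I$. Before truncation, the tuple on the right is mapped by $\Psi$ to $Q_c\circ[U]$. So, if $\|U\|\le J$, \eqref{eq:trunc} gives
\begin{equation}\label{eq:L}
\|L(U)\|\le J^{CD},\qquad\big\|Q_c\circ[U]-\Psi L(U)c\big\|_\infty\le J^{CD}e^{-RJ}|c|.
\end{equation}

\emph{Step 3: independent blocks exhaust $H$.} Take $8k$ disjoint blocks $U_1,\dots,U_{8k}$ of $10k^2$ coordinates of $T_{\le J}$. They are independent. Put $L_l=L(U_l)$, $s=J^{9/10}$ and $V_0=H$. Given $V_{l-1}$, let $B_l$ be the compression of $L_l$ to $V_{l-1}$. Let $V_l\subset V_{l-1}$ be spanned by the left singular vectors of $B_l$ with singular value below $e^{-s}$.

Condition on the earlier blocks, and suppose $r=\dim V_{l-1}\ge1$. Then $\det B_l$ is a polynomial of degree at most $2rD$ in the Gaussian coefficients of $U_l$. It equals $1$ when $U_l=T^\circ$, which corresponds to complex coefficients of size at most $J^C$. By Lemma~\ref{lem:cw}, $|\det B_l|\ge J^{-CrD}$ with probability at least $1-J^{-2}$. By Borel--Cantelli, almost surely these bounds hold for all $l$ and all large $J$, and $\|T\|\le J$.

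All singular values of $B_l$ are then at most $J^{CD}$. Comparing with the determinant,
\[
\dim V_l\le\frac{CD\log J}{s}\dim V_{l-1}\le J^{-1/3}\dim V_{l-1}.
\]
Since $8k/3>5k/2$, we get $V_{8k}=\{0\}$.

We claim that every $x\in V_l^\perp$ equals $\sum_{i\le l}L_ic_i$ with $|c_i|\le e^{3ls}|x|$. The projection of $x$ on $V_{l-1}$ is orthogonal to $V_l$, so it equals $B_lc_l$ with $|c_l|\le e^s|x|$. Then $x-L_lc_l$ lies in $V_{l-1}^\perp$ and has norm at most $e^{3s}|x|$, and the claim follows by induction. Thus $(c_l)\mapsto\sum_lL_lc_l$ has a linear right inverse on $H$ of norm $\tilde O(1)$.

\emph{Step 4: the encoders.} Since $w=-u_1^2/(4\zeta_1\zeta_1')$, we can write $Wg=u_1^Dg'$ with $\|g'\|\le C^D\|g\|$. Truncating $g'$ gives $c\in H$, linear in $g$, with $\Psi c\approx Wg$. Write $c=\sum_lL_lc_l$ using the right inverse. Let $\enc_2g$ be the sum of the $Q_{c_l}$, each evaluated on its own block of variables. By \eqref{eq:L}, $(\enc_2g)\circ[T_{\le J}]\approx Wg$, and by \eqref{eq:trunc} we may replace $T_{\le J}$ with $T$.

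Finally, $\bar W=\int W\,dz'$ is a constant, at least $4^{-D}$. For $g=g(z)$ in $A_k$, set
\[
(\enc_1g)(y)=\bar W^{-1}\int(\enc_2g)\big(y-T(z')\big)\,dz'.\qedhere
\]
\end{proof}

Encoders prescribe values. They also let us prescribe normal derivatives.

\begin{lemma}[Conormal polynomials]\label{lem:con}
Let $T$ satisfy Proposition~\ref{prop:enc}, and let $(S,A,\enc,V)$ be either $(T,A_k,\enc_1,1)$ or $([T],A_{2k},\enc_2,W)$. Let $\xi\in A^d$ be a fixed row vector with $\xi\,DS=0$. There is a tame polynomial $N_\xi$ with
\[
N_\xi\circ S\approx0,\qquad(\nabla N_\xi)\circ S\approx V^3\xi.
\]
\end{lemma}
\begin{proof}
Put $\alpha(g)=(\nabla\enc g)\circ S-g\,(\nabla\enc1)\circ S$. The polynomials
\[
R_{g,h}=\enc g\,\enc h-\enc1\,\enc(gh),\qquad R_i=x_i\,\enc1-\enc S_i
\]
are negligible along $S$. Up to negligible terms, their gradients along $S$ are $Vr_{g,h}$ and $r_i$, where
\[
r_{g,h}=g\,\alpha(h)+h\,\alpha(g)-\alpha(gh),\qquad r_i=V\,dx_i-\alpha(S_i).
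\]
Let $\vartheta_l=\alpha(e_{v_l})/\partial_le_{v_l}$ and $\Delta(g)=\alpha(g)-\sum_l(\partial_lg)\vartheta_l$. Then $\Delta(1)=\Delta(e_{v_l})=0$, and the Leibniz rule gives
\[
\Delta(gh)=g\,\Delta(h)+h\,\Delta(g)-r_{g,h}.
\]
Taking $g=e_{v_l}$ and $h=e_{-v_l}$ gives $\Delta(h)=r_{g,h}/g$. Next, $e_m$ is a product of $|m|_1$ factors $e_{\pm v_l}$. By induction, $\Delta(e_m)$ is a combination of terms $r_{g,h}$ with $\|g\|,\|h\|\le1$, whose coefficients lie in $A$ and have total norm at most $C|m|_1$.

The first derivatives of $S$ lie in $A$. So each $\Delta(S_i)$ is such a combination, with total coefficient norm at most $C$. Since $\xi\,DS=0$,
\[
V\xi=\sum_i\xi_ir_i+\sum_i\xi_i\Delta(S_i)=\sum_i\xi_ir_i+\sum f_{g,h}\,r_{g,h},\qquad\sum\|f_{g,h}\|\le C.
\]
The polynomial $N_\xi=\enc1\sum_i(\enc\xi_i)R_i+\sum(\enc f_{g,h})R_{g,h}$ has the required properties.
\end{proof}

\section{Stability}\label{app:stab}

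Fix $T\in\T$ with first derivatives in $A_k$ that satisfies Lemma~\ref{lem:gp} and Proposition~\ref{prop:enc}. Fix $\eta\in\hh$ and a symmetric $\Phi$, and put $\mu=T_\#\eta$, $M=T(\Z)$, $\rho=\Phi*\mu$. A competitor is a measure $\mu'=T'_\#\eta'$ with $(T',\eta')\in\T\times\hh$ and $\dF(\mu',\rho)\le t\le1$. We write
\[
M'=T'(\Z),\qquad\omega=\max_{y\in M'}\dist(y,M),\qquad\err=t+\omega^3+e^{-cJ}.
\]
Constants do not depend on the competitor. The constant $c$ will be decreased finitely many times.

\subsection{Identifiability}

Let $\kappa$ be the law of $Y'-Y$ minus the law of $Y-Y'$, for independent $Y\sim\mu$ and $Y'\sim\mu'$. By \eqref{eq:dF}, $\dF(\mu',\rho)=\|\varphi_\Phi\varphi_\kappa\|_{L^2(\gamma)}$. Hence
\begin{equation}\label{eq:kappa}
\|\varphi_\kappa\|_{L^2([-r,r]^d)}\le Ct.
\end{equation}
This is the only way in which the noise enters.

\begin{lemma}\label{lem:mom}
Every tame polynomial $Q$ satisfies $\int Q\,d\kappa=\tilde O(\err)$.
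\end{lemma}
\begin{proof}
Since $\kappa$ has bounded support, the Taylor polynomial of $\varphi_\kappa$ of degree $J$ is within $C^J/J!\le e^{-J}$ of $\varphi_\kappa$ on the cube. For polynomials of degree $J$ on a fixed cube, the sup norm is at most $CJ^d$ times the $L^2$ norm (Nikolskii), and each derivative costs a factor $CJ^2$ (Markov). Thus $|\partial^\alpha\varphi_\kappa(0)|\le(CJ^2)^{|\alpha|+d}(t+e^{-J})$ for $|\alpha|\le J$. Up to unimodular factors, these derivatives are the moments of $\kappa$.
\end{proof}

\begin{lemma}\label{lem:global}
As $t\to0$, $\omega\to0$ uniformly over competitors.
\end{lemma}
\begin{proof}
The class $\T$ is compact in $C^1$ and $\hh$ is weakly compact. By \eqref{eq:kappa} and the analyticity of $\varphi_\kappa$, it suffices to show that $\kappa=0$ implies $M'=M$. If $\kappa=0$, comparing supports gives $M-M'=M'-M$. So the analytic maps
\[
F_1(z,x')=T(z)-T'(x'),\qquad F_2(x,z')=T'(x)-T(z')
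\]
have the same image, which is a double translation manifold in the sense of Lie. In this proof $\mathfrak t_z$ and $\mathfrak t'_x$ are the real tangent spaces of $M$ and $M'$.

A $k$-dimensional space cannot meet $k+1$ spaces in direct sum nontrivially. So $F_1$ has rank $2k$ somewhere, and parametrizes a $2k$-dimensional analytic patch. By the area formula, the image of the set where $F_2$ has smaller rank is null for $2k$-dimensional measure. Hence one of countably many embedded patches of $F_2$ meets the patch of $F_1$ in positive measure. By analyticity the two share an open piece. On an open box of pairs $(z,x')$ we therefore have
\[
T(z)-T'(x')=T'(x)-T(z'),
\]
with $(x,z')$ an analytic local diffeomorphism of $(z,x')$.

We cannot have $z'\equiv z$, since $T'(x)=2T(z)-T'(x')$ would then have rank $2k$. Shrink the box so that $z$ and $z'$ range over disjoint sets. The tangent space of the common piece contains $\mathfrak t_z$ and $\mathfrak t_{z'}$, so it is their direct sum. In particular $\mathfrak t'_{x'}\subset\mathfrak t_z\oplus\mathfrak t_{z'}$.

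Fix $x'$. If two values of $z$ gave different values of $z'$, the four tangent spaces would be in direct sum, forcing $\mathfrak t'_{x'}=\{0\}$. So $z'$ does not depend on $z$, and $M'$ contains an open piece of a translate $M+a$. Both are compact connected analytic $k$-manifolds, so $M'=M+a$. Finally, $M-M-a=M-M+a$ forces $a=0$.
\end{proof}

\subsection{The remaining ambiguity is a blur}

\paragraph{Conormal forms.} The $k\times k$ minors of $DT$ have no common zero in $\Omega$. So $DT$ has a left inverse $\Theta$ with entries in $A_k$, which we take real on $\Z$. Put $\Pi=I-DT\,\Theta$.

For $j\in\{0,1,2\}$, a \emph{$j$-form} is a homogeneous polynomial of degree $j$ on $\C^d$. It is \emph{conormal at $z$} if it is invariant under translation by $\mathfrak t_z$. Let $\mathcal N_j$ be the space of fields $a(z)$ of $j$-forms, with coefficients in $A_k$, that are conormal at every $z$. The map $a\mapsto a\circ\Pi$ is a bounded projection onto $\mathcal N_j$. For a linear functional $\Sigma$ on $j$-forms, put
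\[
\sigma_\Sigma(a)=\int\langle\Sigma,a(z)\rangle\,d\eta(z).
\]

\begin{lemma}\label{lem:cone}
There are finitely many real $\xi\in\mathcal N_1$ such that the convex cone generated by the matrices $\int\xi^\top\xi\,d\eta$ contains a neighborhood of $I$ among symmetric matrices. In particular, $\Sigma\mapsto\sigma_\Sigma$ is injective for $j=2$.
\end{lemma}
\begin{proof}
A real row vector $v$ is conormal at a maximizer $z_v$ of $vT$ on $\Z$, so $v\Pi(z_v)=v$. Take $\xi=\chi\,v\Pi$, where the $\chi$ are real trigonometric polynomials with $\chi^2\eta\to\delta_{z_v}$. Then $\int\xi^\top\xi\,d\eta\to v^\top v$. The cone generated by all real $\xi\in\mathcal N_1$ is therefore dense in the positive semidefinite cone. Being convex, it contains a simplex around $I$, and each vertex uses finitely many $\xi$.
\end{proof}

For each set $I$ of $2k+1$ coordinates, consider the linear form $u\mapsto\det[DT(z),DT(z'),u]_I$. These forms have coefficients in $A_{2k}$ and are conormal at both $z$ and $z'$. Let $\mathcal Q_j$ be the finite set of products of $j$ of them, with $\mathcal Q_0=\{1\}$. When $z\ne z'$, the values $q(z,z')$, $q\in\mathcal Q_j$, span the $j$-forms that are conormal at both points. Put $W_j=W^{3j+1}$.

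\begin{lemma}\label{lem:symbol}
Let $\sigma$ be a bounded linear functional on $\mathcal N_j$. Suppose that for all $g\in A_{2k}$ and $q\in\mathcal Q_j$,
\begin{equation}\label{eq:rel}
\sigma\Big(\int gW_jq\,d\eta(z')\Big)-(-1)^j\sigma\Big(\int gW_jq\,d\eta(z)\Big)=\tilde O(\err\|g\|).
\end{equation}
Then $\|\sigma-\sigma_\Sigma\|\lesssim\err$ for some $\Sigma$, with $\Sigma=0$ if $j=1$.
\end{lemma}
\begin{proof}
For even $j$, every $\sigma_\Sigma$ makes the left side of \eqref{eq:rel} vanish. After subtracting the closest one, we may assume $\|\sigma\|\le\|\sigma-\sigma_\Sigma\|$ for all admissible $\Sigma$. We must show $\|\sigma\|\lesssim\err$.

\emph{Step 1: decomposing conormal fields.} Fix anchors $p_1,\dots,p_4\in\Z$ with first coordinates $0,\pi/2,\pi,3\pi/2$. We claim:
\begin{itemize}
\item[$(*)$] If $z\in\Omega$ differs from three given anchors, then the forms $q(z,p_l)$, over these anchors and $q\in\mathcal Q_j$, span the $j$-forms conormal at $z$.
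\end{itemize}
To see this, choose linear coordinates in which each of the four tangent spaces has its own $k$ axes. A monomial is conormal at one of the four points exactly when it avoids the corresponding coordinates. A monomial of degree at most two avoids those of at least one of the three anchors. This proves $(*)$.

Index the pairs $(q,l)$ by $\iota$, and write $q_\iota=q(\cdot,p_l)$ and $w_\iota=w(\cdot,p_l)$. At each $z\in\Omega$, $w(z,p_l)$ vanishes for at most one anchor. By $(*)$, the $q_\iota(z)$ with $w_\iota(z)\ne0$ span the conormal forms at $z$. Let $\nu$ be the dimension of that space, which does not depend on $z$.

Choose $\nu$ indices and a $\nu\times\nu$ minor $\Delta\not\equiv0$ of the corresponding $q_\iota$. For $a\in\mathcal N_j$, Cramer's rule expresses $\Delta a$ as a combination of these $q_\iota$. As the choices vary, the functions $h=\Delta\prod w_\iota$ have no common zero in $\Omega$, so $1=\sum_hg_hh$ in $A_k$. Raising this identity to a power gives $1=\sum_hg'_hh^{(3j+1)D}$ with $\|g'_h\|\le C^D$. Therefore
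\begin{equation}\label{eq:dec}
a=\sum_{\iota=(q,l)}c_\iota(a)\,W_j(\cdot,p_l)\,q(\cdot,p_l)\qquad(a\in\mathcal N_j),
\end{equation}
where each $c_\iota$ is a row vector over $A_k$ of norm at most $C^D$.

\emph{Step 2: $\sigma$ has an analytic density.} Since $\eta\ge dz/\tau$, the Gram matrix of $(e^{im\cdot z})_{m\in\Lambda_K}$ in $L^2(\eta)$ is at least $I/\tau$. So there is $\chi_l$, with frequencies in $\Lambda_K$, such that $\chi_l\eta$ and $\delta_{p_l}$ have the same Fourier coefficients on $\Lambda_K$. It satisfies $\|\chi_l\|_{L^2(\eta)}\le CK^{k/2}$ and $\|\chi_l\|\le C^K$. By \eqref{eq:trunc}, $\chi_l\eta-\delta_{p_l}$ has norm at most $CK^{k/2}e^{-RK}$ as a functional on $A_k$.

Let $K$ be a large constant multiple of $D$, and define
\[
Ba=\sum_{\iota=(q,l)}c_\iota(a)\int\chi_l(z')\,W_j(\cdot,z')\,q(\cdot,z')\,d\eta(z').
\]
By \eqref{eq:dec}, this is an $A_k$-linear operator on $\mathcal N_j$ with $\|B-I\|\le1/2$. Apply \eqref{eq:rel} with $g=c_\iota(a)(z)\chi_l(z')$ and sum over $\iota$:
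\[
\sigma(Ba)=(-1)^j\sum_\iota\int c_\iota(a)(z)\ \sigma\big(\chi_lW_j(z,\cdot)q(z,\cdot)\big)\,d\eta(z)+\tilde O(\err\|a\|).
\]
As a function of $z$, the second factor in the integrand lies in $A_k$, with norm $\tilde O(\|\sigma\|)$. Replacing $a$ by $B^{-1}a$, we obtain a field $\psi$ of functionals on $j$-forms, with coefficients in $A_k$, such that
\begin{equation}\label{eq:dens}
\sigma(a)=\int\langle\psi,a\rangle\,d\eta+\tilde O(\err\|a\|),\qquad\|\psi\|\lesssim\|\sigma\|.
\end{equation}

\emph{Step 3: a pointwise relation.} For $q\in\mathcal Q_j$, let $\Gamma=W_j\,\langle\psi(z)-(-1)^j\psi(z'),q\rangle$. Then $\|\Gamma\|\lesssim\|\sigma\|$. Insert \eqref{eq:dens} into \eqref{eq:rel} with $g=\overline\Gamma$. Since $\eta\ge dz/\tau$, this gives $\|\Gamma\|_{L^2}^2\lesssim\err\|\sigma\|$.

Call $z,z'\in\Z$ \emph{separated} if their first coordinates are at distance at least $\pi/4$. On such pairs $W_j\ge C^{-D}$. By \eqref{eq:trunc}, all separated pairs satisfy
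\begin{equation}\label{eq:point}
\big|\langle\psi(z)-(-1)^j\psi(z'),q(z,z')\rangle\big|\le\beta,\qquad\text{where }\beta\lesssim\sqrt{\err\|\sigma\|}+e^{-RJ}\|\sigma\|.
\end{equation}

\emph{Step 4: the density is constant.} Use linear coordinates adapted to the tangent spaces at the four anchors. If $j$ is even, define $\Sigma$ on each monomial as the value of $\psi(p_l)$ at an anchor where that monomial is conormal. By \eqref{eq:point}, another such anchor gives the same value up to $C\beta$. If $j=1$, each monomial is conormal at three anchors or more. The corresponding values have pairwise sums at most $C\beta$ in modulus, so each of them is at most $C\beta$. In this case set $\Sigma=0$.

In both cases, $\psi(p_l)-\Sigma$ has norm at most $C\beta$ on the forms conormal at $p_l$. Every $z\in\Z$ is separated from three anchors, and by compactness the spanning in $(*)$ is uniform over such $z$. So \eqref{eq:point} gives the same bound at every $z$. By \eqref{eq:dens},
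\[
\|\sigma\|\le\|\sigma-\sigma_\Sigma\|\lesssim\sqrt{\err\|\sigma\|}+e^{-RJ}\|\sigma\|+\err .
\]
For large $J$ this implies $\|\sigma\|\lesssim\err$.
\end{proof}

Apply Lemma~\ref{lem:con} to the rows of $\Pi$. This gives a tame polynomial map $N:\R^d\to\C^d$ with $N\circ T\approx0$ and $DN\circ T\approx\Pi$. For $a=\sum_{|\alpha|=j}a_\alpha u^\alpha\in\mathcal N_j$, put
\[
P_a=\sum_{|\alpha|=j}(\enc_1a_\alpha)\,N^\alpha.
\]
Let $\mathsf T_jP(z)$ be the term of degree $j$ in the Taylor expansion of $P$ at $T(z)$. If $\|a\|\lesssim1$, then $P_a$ is tame, $\mathsf T_iP_a\approx0$ for $i<j$, and $\mathsf T_jP_a\approx a$.

\begin{proposition}\label{prop:blur}
Let $\Sigma=\int yy^\top d(\mu'-\mu)$. Every tame polynomial $P$ satisfies
\[
\int P\,d(\mu'-\mu)=\frac12\int\tr(\Sigma\nabla^2P)\,d\mu+\tilde O(\err).
\]
\end{proposition}
\begin{proof}
For a polynomial $Q$, put $Q^+(y)=\int Q(y-y')\,d\mu(y')$ and $Q^-(y')=\int Q(y-y')\,d\mu(y)$. We construct linear functionals $\ell_2,\ell_1,\ell_0,\ell_{-1}$, each $\tilde O(1)$ on tame polynomials, such that:
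\begin{itemize}
\item[(a)] $\ell_j(Q^+)-\ell_j(Q^-)=\tilde O(\err)$ for every tame $Q$;
\item[(b)] $\ell_j(P)=\tilde O(\err)$ for every tame $P$ with $\mathsf T_iP\approx0$ for all $i\le j$.
\end{itemize}
Start with $\ell_2=\mu'-\mu$. Then (a) is Lemma~\ref{lem:mom}, and (b) follows from Taylor's formula at the nearest point of $M$.

Given $\ell_j$ with $j\ge0$, define $\sigma(a)=\ell_j(P_a)$ on $\mathcal N_j$. Let $q=\xi_1\cdots\xi_j\in\mathcal Q_j$ and $\|g\|\le1$. Using Lemma~\ref{lem:con} for $[T]$, set $Q=(\enc_2g)N_{\xi_1}\cdots N_{\xi_j}$. Along $[T]$, its Taylor terms of degree below $j$ are negligible, and its term of degree $j$ is $\approx gW_jq$. So the lower Taylor terms of $Q^\pm$ are negligible along $T$, and
\[
\mathsf T_jQ^+\approx a^+:=\int gW_jq\,d\eta(z'),\qquad\mathsf T_jQ^-\approx a^-:=(-1)^j\int gW_jq\,d\eta(z).
\]
By (b), $\ell_j(Q^\pm)=\sigma(a^\pm)+\tilde O(\err)$. Hence (a) gives \eqref{eq:rel}, and Lemma~\ref{lem:symbol} provides $\Sigma_j$, with $\Sigma_1=0$. Moreover $|\Sigma_j|\lesssim1$, because $\|\sigma\|\lesssim1$ and $\Sigma\mapsto\sigma_\Sigma$ is injective for even $j$. Set
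\[
\ell_{j-1}(P)=\ell_j(P)-\int\langle\Sigma_j,\mathsf T_jP\rangle\,d\eta .
\]
For even $j$, the subtracted functional takes the same value on $Q^+$ and $Q^-$. So (a) persists.

To check (b), let $P$ be tame with $\mathsf T_iP\approx0$ for $i<j$. A negligible function with $C^2$ norm $\tilde O(1)$ has negligible gradient, by Landau's inequality. For $j\ge1$, differentiating $\mathsf T_{j-1}P$ along $\Z$ therefore shows that $\mathsf T_jP\approx a:=(\mathsf T_jP)\circ\Pi$. For $j=0$ this is an identity. Applying (b) for $\ell_j$ to $P-P_a$ gives
\[
\ell_j(P)=\sigma(a)+\tilde O(\err)=\sigma_{\Sigma_j}(a)+\tilde O(\err),
\]
which is (b) for $\ell_{j-1}$.

At the end, $\ell_{-1}(P)=\tilde O(\err)$ for every tame $P$. Taking $P=1$ gives $\Sigma_0=\tilde O(\err)$. Taking $P=y_iy_l$ then identifies $\Sigma_2$ with $\Sigma$, up to $\tilde O(\err)$.
\end{proof}

\subsection{Removing the blur}

\begin{theorem}\label{thm:stab}
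Let $0<\theta<1/2$. For all small $t$, every competitor with $\int|y|^2d(\mu'-\mu)\le t$ satisfies
\[
\dH(M',M)\le t^{1/2-\theta}.
\]
Moreover, for all large $J$, $\int P\,d(\mu'-\mu)=\tilde O(\err)$ for every tame $P$.
\end{theorem}
\begin{proof}
For each $\xi$ of Lemma~\ref{lem:cone}, apply Proposition~\ref{prop:blur} to $|P_\xi|^2$. This polynomial is nonnegative, and along $T$ it is negligible with Hessian $\approx2\xi^\top\xi$. Hence $\tr(\Sigma\int\xi^\top\xi\,d\eta)\ge-\tilde O(\err)$. By that lemma, $\tr(\Sigma(I\pm X))\ge-\tilde O(\err)$ for all symmetric $X$ in a fixed ball around $0$. Since $\tr\Sigma\le t$, we obtain $|\Sigma|\lesssim\err$. This proves the second assertion.

In particular $\int|N|^2d\mu'\lesssim\err$. Write $y\in M'$ as $T(z)+u$, where $T(z)$ is a nearest point of $M$. The vector $u$ is normal and $u-\Pi u$ is tangent, so $|\Pi u|\ge|u|$. Also $N(y)=\Pi u+\tilde O(\omega^2+e^{-cJ})$. Since $\eta'\ge dz/\tau$,
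\[
\int\dist(T'(z),M)^2\,dz\lesssim\err .
\]

The nearest-point projection $\pi$ onto $M$ is real analytic near $M$, and $\omega$ is small by Lemma~\ref{lem:global}. So $f=T'-\pi\circ T'$ extends to a bounded holomorphic map on a strip, with width and bound independent of $T'$. Applying \eqref{eq:trunc} with a smaller $R$ gives, for all large $J$,
\[
\omega^2=\|f\|_\infty^2\le e^{CJ^{9/10}\log J}\,\big(t+\omega^3+e^{-cJ}\big).
\]
If $\omega>0$, take $J=\lceil3c^{-1}\log(1/\omega)\rceil$. For small $\omega$ this yields $\omega^2\le\omega^{-\theta}(t+2\omega^3)$. Hence $\omega^{2+\theta}\le2t$, and $\omega\le t^{1/2-\theta}$ for small $t$.

It remains to show that $M'$ passes near every point of $M$. By Landau's inequality, $\|Df\|_\infty\le C\sqrt\omega$. So $\pi\circ T'=T'-f$ is an immersion of $\Z$ into $M$ when $t$ is small. Its image is open and closed, hence equal to $M$. Thus $\dH(M',M)=\omega$.
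\end{proof}

\section{Learning Rates}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_n=(\log n)/\sqrt n$. The variable $\|\varphi_{\rho_n}-\varphi_\rho\|_{L^2(\gamma)}$ has mean at most $n^{-1/2}$, and changes by at most $2/n$ when one observation changes. By McDiarmid's inequality it is at most $t_n/2$ with probability at least $1-C/n$.

On this event, \eqref{eq:dF} gives $|\dF(\mu,\rho_n)-\dF(\mu,\rho)|\le t_n$ for every $\mu$. So $(T^*,\eta^*)$ is feasible in \eqref{eq:est}, and $\hat\mu=\hat T_\#\hat\eta$ satisfies
\[
\dF(\hat\mu,\rho)\le2t_n,\qquad\int|y|^2\,d(\hat\mu-\mu^*)\le1/n.
\]
Apply Theorem~\ref{thm:stab} with $t=2t_n$. Off the event, the loss is bounded by a constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sink}]
Let $(f,g)$ be the Sinkhorn potentials of $(\hat\mu,\mu^*)$, extended to $\R^d$ by
\[
f(x)=-\varepsilon\log\int e^{(g(y)-|x-y|^2)/\varepsilon}\,d\mu^*(y)
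\]
and the symmetric formula. Using this pair in the dual problems for the two self-transport terms gives
\[
\mathsf S_\varepsilon(\hat\mu,\mu^*)\le\int h\,d(\hat\mu-\mu^*),\qquad h=(f-g)/2.
\]
For $x$ with small imaginary part, the integrand defining $f$ has argument in $(-\pi/4,\pi/4)$, and likewise for $g$. So, up to an additive constant, $h$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $[-\tau,\tau]^d$.

Let $h_K$ be the Fourier truncation of $h\circ T^*$ to $\Lambda_K$. Then $\|h\circ T^*-h_K\|_\infty\le Ce^{-c_1K}$ and $\|h_K\|\le Ce^{C_1K}$. Take $J$ a large multiple of $\log n$, and put $P=\enc_1h_K$, so that $e^{-C_1K}P$ is tame. On the event of the previous proof, Theorem~\ref{thm:stab} gives $\omega\le n^{-1/5}$ and $|\int P\,d(\hat\mu-\mu^*)|\le e^{C_1K}n^{-1/2+o(1)}$. On both supports,
\[
|h-P|\le Ce^{-c_1K}+e^{C_1K}n^{-1/5+o(1)}.
\]
Taking $K$ a small multiple of $\log n$ proves the bound on this event. Off the event, $\mathsf S_\varepsilon$ is bounded.
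\end{proof}

\section{Lower Bounds}\label{app:lower}

Let $\phi$ be the density of $\mathcal N(0,\delta^2I)$ and $G_x(y)=\exp((x\cdot y-|y|^2/2)/\delta^2)$. With uniform latent distribution, the data have density $p_T(x)=\phi(x)\int G_x(T(z))\,dz$. Both proofs use oscillating perturbations of the manifold, as in \cite{GPVW}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\|T\|\le2\tau$, and let $V$ have frequencies $\pm jv_1$ only, with $\|V\|_\infty\le1$. Since $A_k$ is a Banach algebra, $\|\nabla G_x\circ T\|\le e^{C(1+|x|)}$. A second-order Taylor expansion therefore gives
\[
|p_{T+V}(x)-p_T(x)|\le\phi(x)\,e^{C(1+|x|)}\big(e^{-Rj}\|V\|_\infty+\|V\|_\infty^2\big).
\]
As $p_T\ge\phi\,e^{-C(1+|x|)}$, the Hellinger distance between the two laws is at most $C(e^{-Rj}\|V\|_\infty+\|V\|_\infty^2)$.

Take $j=\lceil(1/4+\theta/2)(\log n)/R\rceil$. In \eqref{eq:gauss}, write $T^*=T+V$, where $V$ collects the two random terms with $m=\pm jv_1$. Then $V$ is independent of $T$, and $V(z)\sim\mathcal N(0,2a^2I)$ for each $z$, with $a=n^{-1/4-\theta/2+o(1)}$. Outside an event of probability $O(1/n)$, $|\xi_{\pm jv_1}|\le\log n$. Then $\|V\|_\infty\le3a\log n$, and both $\|V\|$ and the Lipschitz constant of $V$ tend to $0$. So $T^*\in\T_\tau$ implies $T\in\T_{2\tau}$ for large $n$. By the Hellinger bound, we may draw the sample from $p_T$ instead of $p_{T^*}$, at a cost $n^{-\theta+o(1)}$ in total variation. This makes $\hat y_n$ independent of $V$ given $T$.

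Condition on $T\in\T_{2\tau}$ and on $\hat y_n=y$, and put $r=n^{-1/4-\theta}$. The set $\{z:|y-T(z)|\le4a\log n\}$ has diameter at most $Ca\log n$. Cover it by $C(a\log n/r)^k$ balls of radius $r$. If $\dist(y,M^*)\le r$, then $|y-T(z)-V(z)|\le Cr$ at one of their centers. At each center this has probability at most $C(r/a)^d$. Since $d>k$, the total is at most $n^{-\theta/2+o(1)}$.

Thus the joint probability that $T^*\in\T_\tau$ and $\dist(\hat y_n,M^*)\le r$ is summable along powers of two. Fubini's theorem gives the claim for almost every $T^*\in\T_\tau$. Let $\tau$ run through the integers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
Embeddings form an open set, which is dense by Lemma~\ref{lem:gp}. So $\mathcal U$ contains an embedding $T$ with frequencies in some $\Lambda_B$. Let $v$ be a unit normal at $T(0)$, and put
\[
T_\pm=T\pm av\cos(jz_1),\qquad a=a_0e^{-Rj}.
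\]
For a small fixed $a_0$, both maps lie in $\mathcal U$.

Let $P$ be a polynomial of degree $L<j/B$, and expand $P\circ T_\pm$ in powers of $\pm a\cos(jz_1)$. The coefficients have frequencies in $\Lambda_{j-1}$, so all odd powers integrate to zero. Hence $\nu=(T_+)_\#dz-(T_-)_\#dz$ has vanishing moments up to degree $L$, and
\[
\|p_{T_+}-p_{T_-}\|_{L^1}^2\le\int\frac{(p_{T_+}-p_{T_-})^2}{\phi}=\iint e^{y\cdot y'/\delta^2}d\nu(y)\,d\nu(y')\le4\sum_{l>L}\frac{C^l}{l!}.
\]
With $L=\lceil3\log n/\log\log n\rceil$ and $j=BL+1$, the total variation distance between the two $n$-samples tends to $0$.

Suppose $|T_+(0)-T_-(z)|<a$ for some $z$. Then $\dist(z,0)\le Ca$, and $v\cdot(T_+(0)-T_-(z))=2a-O(a^2+a^3j^2)>a$ for large $j$, a contradiction. So the two ranges are at Hausdorff distance at least $a$. Le Cam's two-point inequality bounds the risk below by $a/8\ge\exp(-C\log n/\log\log n)$.
\end{proof}

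\end{document}
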